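# Optimal order-independent bounds for the Hadamard product and the Fan product of matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** For nonnegative matrices $A$ and $B$, we bound $\rho(A\circ B)$ in terms of $\rho(A)$, $\rho(B)$, the diagonal entries and the largest off-diagonal entry of each row. The bound never exceeds that of Guo, Li and Leng, and it can be smaller by an arbitrarily large factor. It is best possible among bounds that use these data but ignore the order of the matrices and repetitions of row data. We also determine all homogeneous radii built from the same quantities that give a Cassini-type bound in every order, and we show that the optimal bound for a prescribed order is NP-hard to compute. Optimal order-independent bounds follow for the Fan product of $M$-matrices and for several factors. Finally, we find the exact minimum of $\tau(A\circ B^{-1})$ over nonsingular $M$-matrices with given order, given diagonals and given upper bounds on their Jacobi spectral radii.

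## 1. Introduction

Throughout, $n\ge2$ and $N=\{1,\dots,n\}$. We write $\rho(A)$ for the spectral radius of $A$ and $A[T]$ for its principal submatrix on $T\subseteq N$. The Hadamard product is $A\circ B=(a_{ij}b_{ij})$, and $A^{(w)}=(a_{ij}^w)$ for $A\ge0$ and $w>0$. The Fan product $A\star B$ has diagonal entries $a_{ii}b_{ii}$ and off-diagonal entries $-a_{ij}b_{ij}$.

A $Z$-matrix is a real matrix with nonpositive off-diagonal entries. Its smallest real eigenvalue is denoted by $\tau(A)$. The $Z$-matrices with $\tau(A)>0$ form the set $\mathcal M_n$ of nonsingular $M$-matrices. If $A\in\mathcal M_n$ has diagonal part $D_A$, then $A^{-1}\ge0$, its principal submatrices are nonsingular $M$-matrices, and the Jacobi matrix $J_A=I-D_A^{-1}A$ satisfies $\rho(J_A)<1$ [1].

For a real matrix $M$ with nonnegative off-diagonal entries, let $r(M)$ be its largest real eigenvalue. Thus $r(A)=\rho(A)$ for $A\ge0$, and $r(-A)=-\tau(A)$ for a $Z$-matrix. We use four consequences of Perron–Frobenius theory [1].

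1. We have $r(M)\ge r(M[T])$. Equality holds for some $T$ such that $|T|=1$ or $M[T]$ is irreducible.
2. If $M$ is irreducible, then $Mu=r(M)u$ for some $u>0$.
3. Let $u>0$. If $Mu\le xu$, then $r(M)\le x$. If $Mu=xu$, then $r(M)=x$.
4. Partition the indices into $V_1,\dots,V_L$, where $L\ge2$ and $V_{L+1}=V_1$. Suppose $M$ has diagonal entries $e_l$ on $V_l$, entries $x_l>0$ on $V_l\times V_{l+1}$, and zeros elsewhere. Then $r(M)$ is the unique $x>\max_l e_l$ with $\prod_l(x-e_l)=\prod_l|V_l|x_l$.

Fact 4 follows from Fact 3, because the system $(x-e_l)u_l=|V_{l+1}|x_lu_{l+1}$ has a positive solution for this $x$.

A *circuit* of $M$ is a sequence $\gamma=(i_1,\dots,i_k)$ of $k\ge2$ distinct indices with all $m_{i_li_{l+1}}\ne0$, where $i_{k+1}=i_1$. Put $M(\gamma)=\prod_l|m_{i_li_{l+1}}|$. For a vector $v$ and a set or circuit $S$, put $v(S)=\prod_{i\in S}v_i$. For $c\in\mathbb R^n$ and $y>0$, let $\chi_S(c,y)$ be the unique $x>\max_{i\in S}c_i$ with $\prod_{i\in S}(x-c_i)=y$.

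For a vector of radii $R\ge0$, the Geršgorin and Brauer expressions are
$$
\mathcal G(c,R)=\max_i\{c_i+R_i\},\qquad
\mathcal B(c,R)=\max_{i\ne j}\tfrac12\Big\{c_i+c_j+\big[(c_i-c_j)^2+4R_iR_j\big]^{1/2}\Big\}.
$$
They satisfy $\max_i c_i\le\mathcal B(c,R)\le\mathcal G(c,R)$.

Section 2 improves the upper bound for $\rho(A\circ B)$ in [14, Theorem 2.1] and proves that no further order-independent improvement is possible with the same data. Sections 3–5 treat the Fan product, the product $A\circ B^{-1}$, and products of several matrices.

## 2. An upper bound for the spectral radius of the Hadamard product, and its optimality

For nonnegative $A$ and $B$, put
$$
c_i=a_{ii}b_{ii},\quad \alpha_i=\rho(A)-a_{ii},\quad \beta_i=\rho(B)-b_{ii},\quad s_i=\max_{j\ne i}a_{ij},\quad t_i=\max_{j\ne i}b_{ij}.
$$
The classical estimate is $\rho(A\circ B)\le\rho(A)\rho(B)$ [15, Section 5.7]. Fang [9] sharpened it to
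$$
\rho(A\circ B)\le\mathcal G\big(c,(\alpha_i\beta_i)\big).\tag{2.1}
$$
Liu and Chen [21] obtained
$$
\rho(A\circ B)\le\mathcal B\big(c,(\alpha_i\beta_i)\big),\tag{2.2}
$$
and a version with circuits was given in [22]. Row maxima enter through the radii $\alpha_it_i$, $\beta_is_i$ and $(\alpha_i\beta_is_it_i)^{1/2}$, which appear in the work of Cheng [5, 6] and of Cheng and Rao [7]. For later estimates, see [19]. The theorem of Guo, Li and Leng [14] reads
$$
\rho(A\circ B)\le\max_{i\ne j}\tfrac12\Big\{c_i+c_j+\big[(c_i-c_j)^2+4t_is_j\alpha_i\beta_j\big]^{1/2}\Big\}.\tag{2.3}
$$

Our upper bound combines two classical ideas: Hölder-type inequalities for Perron roots [8, 17, 18] and Brualdi's circuit argument [2]. The main contribution is the converse, which rests on Lemma 2.3. Its construction was suggested by the entropy formula for $\log\rho$ (see [12]), although the proof does not use that formula.

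We state the lemmas in a setting that serves all later sections. Let $w_1,\dots,w_m>0$ with $W=\sum_kw_k\ge1$. Let $X_1,\dots,X_m$ be nonnegative matrices of order $n$ with zero diagonals. Let $\boldsymbol\alpha_k=(\alpha_{ki})$ and $\boldsymbol s_k=(s_{ki})$ be nonnegative vectors such that
$$
r(X_k-\operatorname{diag}\boldsymbol\alpha_k)\le0,\qquad \max_jX_k(i,j)\le s_{ki}.\tag{2.4}
$$
For an arbitrary $c\in\mathbb R^n$, put
$$
C=\operatorname{diag}c+X_1^{(w_1)}\circ\cdots\circ X_m^{(w_m)}.
$$
Write $Q=\prod_k[0,w_k]$, $|\theta|=\sum_k\theta_k$ and $\Theta=\{\theta\in Q:|\theta|\ge1\}$. Let $N_+$ be the set of $i$ with $\alpha_{ki}s_{ki}>0$ for all $k$. For $\theta\in Q$, define
$$
R_i(\theta)=\prod_k\alpha_{ki}^{\theta_k}s_{ki}^{w_k-\theta_k}\quad(i\in N_+),\qquad R_i(\theta)=0\quad(i\notin N_+).\tag{2.5}
$$

**Lemma 2.1** (Hölder's inequality; see [14, Lemma 5.2]). *If $y_{kj}>0$, $\theta_k\ge0$ and $|\theta|\ge1$, then $\sum_j\prod_ky_{kj}^{\theta_k}\le\prod_k\big(\sum_jy_{kj}\big)^{\theta_k}$.*

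**Lemma 2.2.** *Assume (2.4), and let $\theta\in\Theta$.*

*(a) Every circuit $\gamma$ of $C$ lies in $N_+$, and $X_k(\gamma)\le\min\{\boldsymbol\alpha_k(\gamma),\boldsymbol s_k(\gamma)\}$ for all $k$.*

*(b) If $\lambda=r(C)>\max_ic_i$, then some circuit $\gamma$ of $C$ satisfies*
$$
\prod_{i\in\gamma}(\lambda-c_i)\le\prod_k\boldsymbol\alpha_k(\gamma)^{\theta_k}X_k(\gamma)^{w_k-\theta_k}.
$$

*(c) If $\gamma$ is a circuit and $0<y\le\prod_{i\in\gamma}R_i(\theta)$, then $\chi_\gamma(c,y)\le\mathcal B(c,R(\theta))$. Consequently $r(C)\le\mathcal B(c,R(\theta))$.*

**Proof.** Suppose $|T|\ge2$ and $C[T]$ is irreducible. Then each $X_k[T]$ is irreducible. By (2.4) and Facts 1 and 2, there are positive vectors $(u_{ki})_{i\in T}$ with
$$
\sum_{j\in T}X_k(i,j)u_{kj}\le\alpha_{ki}u_{ki}\qquad(i\in T).\tag{2.6}
$$
The left side is positive, so $T\subseteq N_+$.

(a) Take $T$ to be the set of indices of $\gamma$. In (2.6), keep only the term in which $j$ follows $i$ on $\gamma$, and multiply over $i\in T$. This gives $X_k(\gamma)\le\boldsymbol\alpha_k(\gamma)$. The other inequality is immediate.

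(b) By Facts 1 and 2, we can choose $T$ as above and $z>0$ with $C[T]z=\lambda z$. Put $v_i=z_i\prod_ku_{ki}^{-\theta_k}$ and $T_i=\{j\in T\setminus\{i\}:C(i,j)>0\}$. Let $j(i)\in T_i$ maximize $v_j\prod_kX_k(i,j)^{w_k-\theta_k}$. Lemma 2.1 and (2.6) give
$$
\begin{aligned}
(\lambda-c_i)z_i&=\sum_{j\in T_i}\Big(v_j\prod_kX_k(i,j)^{w_k-\theta_k}\Big)\prod_k\big(X_k(i,j)u_{kj}\big)^{\theta_k}\\
&\le v_{j(i)}\prod_kX_k(i,j(i))^{w_k-\theta_k}(\alpha_{ki}u_{ki})^{\theta_k}.
\end{aligned}
$$
Hence
$$
(\lambda-c_i)v_i\le v_{j(i)}\prod_k\alpha_{ki}^{\theta_k}X_k(i,j(i))^{w_k-\theta_k}.
$$
The map $i\mapsto j(i)$ has no fixed point, so it has a cycle $\gamma$ of length at least two. Multiply the last inequality over $\gamma$ and cancel the $v_i$.

(c) Let $x=\chi_\gamma(c,y)$. The positive numbers $R_i(\theta)/(x-c_i)$, $i\in\gamma$, have product at least $1$. Therefore the two largest of them have product at least $1$. Thus $(x-c_i)(x-c_j)\le R_i(\theta)R_j(\theta)$ for some $i\ne j$, and $x\le\mathcal B(c,R(\theta))$. The final assertion is trivial if $r(C)=\max_ic_i$, and otherwise follows from (a) and (b). $\square$

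**Lemma 2.3.** *Assume that both relations in (2.4) are equalities for all $k$ and $i$, and put $\Lambda=\min_{\theta\in\Theta}\mathcal G(c,R(\theta))$. There is a constant $K$, depending only on the given data, with the following property. For every $n'\ge n$, there are a surjection $f:\{1,\dots,n'\}\to N$ and nonnegative matrices $X_k'$ of order $n'$ with zero diagonals such that*
$$
r(X_k'-\operatorname{diag}\boldsymbol\alpha_k')=0,\qquad \max_jX_k'(\nu,j)=s_{kf(\nu)},\qquad r(C')\ge\Lambda-K/n'.
$$
*Here $\alpha'_{k\nu}=\alpha_{kf(\nu)}$, $c'_\nu=c_{f(\nu)}$, and $C'$ is formed from $c'$ and the $X'_k$.*

**Proof.** *Step 1: the form of the matrices.* Let $f$ be the identity on $N$, and take
$$
X_k'=\begin{pmatrix}X_k&0\\E_k&Y_k\end{pmatrix},
$$
where the row of $E_k$ with index $\nu>n$ is $(s_{kf(\nu)},0,\dots,0)$. The two required equalities hold provided that $Y_k\ge0$ has zero diagonal and
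$$
Y_k(\nu,j)\le s_{kf(\nu)},\qquad r\big(Y_k-\operatorname{diag}(\alpha'_{k\nu})_{\nu>n}\big)\le0.\tag{2.7}
$$
The choice $Y_k=0$ is always allowed and gives $r(C')\ge\max_ic_i$. This settles the case $\Lambda=\max_ic_i$. It also settles any finite set of values of $n'$, after $K$ is enlarged. From now on, assume $\Lambda>\max_ic_i$.

*Step 2: duality.* For $i\in N_+$, the function
$$
g_i(\theta)=\log\frac{R_i(\theta)}{\Lambda-c_i}
$$
is affine on $Q$. For each $\theta\in\Theta$, some $i$ satisfies $c_i+R_i(\theta)\ge\Lambda$. This $i$ lies in $N_+$ and has $g_i(\theta)\ge0$. So the linear program
$$
\min\{y:\ \theta\in Q,\ |\theta|\ge1,\ g_i(\theta)\le y\text{ for all }i\in N_+\}
$$
has a finite nonnegative value. Linear programming duality gives multipliers $h\ge0$ and $\pi_i\ge0$, with $\sum_{i\in N_+}\pi_i=1$, such that
$$
\sum_{i\in N_+}\pi_ig_i(\theta)+h(1-|\theta|)\ge0\qquad\text{for all }\theta\in Q.\tag{2.8}
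$$

Fix an integer $d\ge2$ with $\log d\ge h$. Let $n'\ge n+2d$ and $L=\lfloor(n'-n)/d\rfloor\ge2$. Choose a sequence $i_1,\dots,i_L$ in $N_+$ in which each $i$ occurs $L_i$ times, with $|L_i-\pi_iL|\le1$. Put
$$
q=\lfloor hL/\log d\rfloor\le L,\qquad D=d^q.
$$
Then $|\log D-hL|\le\log d$. Also $\big|1-|\theta|\big|\le W$ on $Q$. Multiplying (2.8) by $L$ therefore gives
$$
\sum_{l=1}^Lg_{i_l}(\theta)+(1-|\theta|)\log D\ge-K_0\qquad(\theta\in Q),\tag{2.9}
$$
where $K_0=n\max_{i\in N_+,\,\theta\in Q}|g_i(\theta)|+W\log d$ does not depend on $n'$.

*Step 3: a block cyclic construction.* Choose disjoint sets $V_1,\dots,V_L\subseteq\{n+1,\dots,n'\}$, of which $q$ have size $d$ and the rest have size $1$. Set $f=i_l$ on $V_l$, and $f=1$ on the unused indices greater than $n$. Put
$$
\bar\alpha_k=\prod_l\alpha_{ki_l},\qquad\bar s_k=\prod_ls_{ki_l},\qquad \xi_k=\min\Big\{1,\frac{\bar\alpha_k}{D\bar s_k}\Big\}^{1/L}.
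$$
Let $Y_k$ equal $\xi_ks_{ki_l}$ on $V_l\times V_{l+1}$, with $V_{L+1}=V_1$, and zero elsewhere. Since $\xi_k\le1$ and $D\xi_k^L\bar s_k\le\bar\alpha_k$, Fact 4 shows that (2.7) holds.

Let $\lambda=r(C'[V_1\cup\dots\cup V_L])$. Define $\theta\in Q$ by $\theta_k=w_k$ if $\bar\alpha_k/D<\bar s_k$, and $\theta_k=0$ otherwise. By Fact 4,
$$
\prod_l(\lambda-c_{i_l})=D\prod_k\min\{\bar s_k,\bar\alpha_k/D\}^{w_k}=D^{1-|\theta|}\prod_lR_{i_l}(\theta).
$$
By (2.9), the right side is at least $e^{-K_0}\prod_l(\Lambda-c_{i_l})$. Hence $\lambda-c_{i_l}\ge e^{-K_0/L}(\Lambda-c_{i_l})$ for some $l$, and
$$
r(C')\ge\lambda\ge\Lambda-\frac{K_0}{L}\big(\Lambda-\min_ic_i\big).
$$
Finally, $n'\le n+d(L+1)\le(n+2d)L$, which gives the required estimate. $\square$

We return to two nonnegative matrices. Let
$$
\Delta=\{(\theta,\varphi)\in[0,1]^2:\theta+\varphi\ge1\},\qquad
R_i(\theta,\varphi)=\alpha_i^{\theta}s_i^{1-\theta}\beta_i^{\varphi}t_i^{1-\varphi},\tag{2.10}
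$$
with the convention that $R_i=0$ when $\alpha_i\beta_is_it_i=0$. For $0\le\theta\le1$ and a circuit $\gamma$ of $A\circ B$, put
$$
y_\gamma(\theta)=[\alpha(\gamma)B(\gamma)]^{\theta}[\beta(\gamma)A(\gamma)]^{1-\theta}.
$$

**Theorem 2.1.** *For nonnegative matrices $A$ and $B$,*
$$
\rho(A\circ B)\le\Gamma\le\Omega\le\Lambda,
$$
*where*
$$
\begin{aligned}
\Gamma&=\min_{0\le\theta\le1}\max\Big\{\max_ic_i,\ \max_\gamma\chi_\gamma\big(c,y_\gamma(\theta)\big)\Big\},\\
\Omega&=\min_{(\theta,\varphi)\in\Delta}\max_{i\ne j}\tfrac12\Big\{c_i+c_j+\big[(c_i-c_j)^2+4R_i(\theta,\varphi)R_j(\theta,\varphi)\big]^{1/2}\Big\},\\
\Lambda&=\min_{(\theta,\varphi)\in\Delta}\max_i\{c_i+R_i(\theta,\varphi)\}.
\end{aligned}
$$
*The maximum over $\gamma$ is omitted if $A\circ B$ has no circuit.*

**Proof.** Take $m=2$ and $w_1=w_2=1$. Let $X_1,X_2$ be the off-diagonal parts of $A,B$, and let $\boldsymbol\alpha_1=\alpha$, $\boldsymbol\alpha_2=\beta$, $\boldsymbol s_1=s$, $\boldsymbol s_2=t$. Then $C=A\circ B$. Since $X_1-\operatorname{diag}\alpha=A-\rho(A)I$, and likewise for $B$, condition (2.4) holds with equality.

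Lemma 2.2(b), with parameter $(\theta,1-\theta)$, gives $\rho(A\circ B)\le\Gamma$. If $(\theta,\varphi)\in\Delta$, then $\theta+\varphi-1\ge0$, and Lemma 2.2(a) gives
$$
y_\gamma(\theta)\le\alpha(\gamma)^\theta A(\gamma)^{1-\theta}\beta(\gamma)^\varphi B(\gamma)^{1-\varphi}\le\prod_{i\in\gamma}R_i(\theta,\varphi).
$$
So $\Gamma\le\Omega$ by Lemma 2.2(c). The last inequality follows from $\mathcal B\le\mathcal G$. $\square$

**Remark 2.1.** The bound $\Omega$ uses exactly the data in (2.3). The point $(1,1)$ of $\Delta$ yields (2.1) and (2.2), while $(1,0)$, $(0,1)$ and $(\frac12,\frac12)$ yield the other radii recalled above. At $(\frac12,\frac12)$,
$$
R_iR_j=\big[(t_is_j\alpha_i\beta_j)(t_js_i\alpha_j\beta_i)\big]^{1/2}\le\max\{t_is_j\alpha_i\beta_j,\ t_js_i\alpha_j\beta_i\}.
$$
Thus $\Omega$ is at most the bound in (2.3) for every pair $A,B$. This also supplies a complete proof of (2.3), since the argument in [14] uses a single vector as a Perron vector of both matrices.

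The endpoints $\theta=0,1$ in $\Gamma$ are versions, with the diagonal separated, of the known bound of $\rho(A\circ B)$ by the spectral radius of one factor times the maximum cycle geometric mean of the other [8, 11].

Call the numbers $\rho(A)$, $\rho(B)$, together with the *set* $\{(a_{ii},b_{ii},s_i,t_i):i\in N\}$, the *profile* of $(A,B)$. The profile determines $\Lambda$. By an *order-independent* bound we mean a bound that depends only on the profile.

**Theorem 2.2.** *Let $A$ and $B$ be nonnegative matrices of order $n$. There is a constant $K=K(A,B)$ such that, for every $n'\ge n$, some nonnegative pair $(A',B')$ of order $n'$ has the same profile and satisfies*
$$
\Lambda-K/n'\le\rho(A'\circ B')\le\Lambda.
$$
*Hence $\Lambda$ is the supremum of $\rho(A'\circ B')$ over all pairs with this profile, and every valid order-independent bound is at least $\Lambda$.*

**Proof.** Apply Lemma 2.3 to the system in the preceding proof, and put
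$$
A'=\rho(A)I+X_1'-\operatorname{diag}\boldsymbol\alpha_1',\qquad B'=\rho(B)I+X_2'-\operatorname{diag}\boldsymbol\alpha_2'.
$$
These matrices are nonnegative, with spectral radii $\rho(A)$ and $\rho(B)$. Row $\nu$ of the new pair has the same quadruple as row $f(\nu)$ of the old pair, and $f$ is surjective. Since $A'\circ B'=C'$, Lemma 2.3 gives the lower estimate. Theorem 2.1 gives the upper one. $\square$

A Cassini-type bound depends on more than the profile, because of the restriction $i\ne j$. Nevertheless, $\Omega$ is optimal in a natural class of such bounds. Any positive radius that is a function of $(\alpha_i,s_i,\beta_i,t_i)$, homogeneous of degree one in $(\alpha_i,s_i)$ and in $(\beta_i,t_i)$, has the form
$$
R_i^\psi=\alpha_i\beta_i\,\psi(s_i/\alpha_i,\ t_i/\beta_i).
$$
The next theorem determines the valid radii of this form. It is in the spirit of the minimal $G$-functions of Carlson and Varga [3].

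**Theorem 2.3.** *For an arbitrary function $\psi:(0,\infty)^2\to(0,\infty)$, the following are equivalent.*

*(i) $\rho(A\circ B)\le\mathcal B(c,R^\psi)$ for all nonnegative pairs, of all orders, in which every $\alpha_i\beta_is_it_i$ is positive.*

*(ii) There is $(\theta,\varphi)\in\Delta$ such that $\psi(x,y)\ge x^{1-\theta}y^{1-\varphi}$ for all $x,y>0$.*

*In particular, if (i) holds, then $\Omega\le\mathcal B(c,R^\psi)$ for each such pair.*

**Proof.** Condition (ii) gives $R_i^\psi\ge R_i(\theta,\varphi)$. By Theorem 2.1, it implies both (i) and the last assertion.

Assume (i). Take any finite list of points $(x_i,y_i)\in(0,\infty)^2$, $i\in N$, whose first two members equal $(1,1)$. Write $\psi_i=\psi(x_i,y_i)$ and $\lambda=\max_i\psi_i/(1+\psi_i)<1$. The function $(1-z)^2+\psi_iz^2$ decreases from $1$ to $\psi_i/(1+\psi_i)$ on $[0,1/(1+\psi_i)]$. So this interval contains a unique $z_i\in(0,1)$ with
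$$
(1-z_i)^2+\psi_iz_i^2=\lambda,
$$
and $z_1=z_2$. Define
$$
a_{ii}=b_{ii}=1-z_i,\qquad a_{12}=a_{21}=b_{12}=b_{21}=z_1,\qquad a_{i1}=x_iz_i,\quad b_{i1}=y_iz_i\quad(i\ge3),
$$
with all other entries zero. Then $\rho(A)=\rho(B)=1$, $\alpha_i=\beta_i=z_i$, $s_i=x_iz_i$ and $t_i=y_iz_i$. Hence $c_i+R_i^\psi=\lambda$ for every $i$.

The same identity holds in every row of every pair with this profile. By (i) and $\mathcal B\le\mathcal G$, the Hadamard product of every such pair has spectral radius at most $\lambda$. Theorem 2.2 now gives $\Lambda\le\lambda$. Thus some $(\theta,\varphi)\in\Delta$ satisfies
$$
c_i+z_i^2x_i^{1-\theta}y_i^{1-\varphi}\le\lambda=c_i+z_i^2\psi_i\qquad(i\in N).
$$
So the closed sets $\{(\theta,\varphi)\in\Delta:x^{1-\theta}y^{1-\varphi}\le\psi(x,y)\}$, indexed by $(x,y)$, have the finite intersection property. Since $\Delta$ is compact, they have a common point. $\square$

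One may also ask for the best bound in a prescribed order. Fix $n$ and numbers $a_i,b_i\ge0$, $s_i,t_i>0$, $\rho_1>\max_ia_i$ and $\rho_2>\max_ib_i$. Let $F$ be the supremum of $\rho(A\circ B)$ over nonnegative pairs of order $n$ with
$$
a_{ii}=a_i,\quad b_{ii}=b_i,\quad\rho(A)\le\rho_1,\quad\rho(B)\le\rho_2,\quad a_{ij}\le s_i,\quad b_{ij}\le t_i\quad(j\ne i).
$$
Here we put $c_i=a_ib_i$, $\alpha_i=\rho_1-a_i$ and $\beta_i=\rho_2-b_i$. We evaluate $F$ under a one-sided assumption, and this case already shows that the problem is hard.

**Theorem 2.4.** *If $t_i\ge\beta_i$ for all $i$, then*
$$
F=\max_{S\subseteq N,\ |S|\ge2}\chi_S\big(c,\ \beta(S)\min\{\alpha(S),s(S)\}\big).\tag{2.11}
$$
*Deciding whether $F\ge1$ for rational data is NP-hard, even under this assumption.*

**Proof.** The right side exceeds $\max_ic_i$, and it is an upper bound by Lemma 2.2(a) and (b) with parameter $(0,1)$.

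Conversely, arrange $S$ in a circuit and put $\xi=\min\{1,\alpha(S)/s(S)\}^{1/|S|}$. On the edge leaving $i\in S$, give $A$ the entry $\xi s_i$ and $B$ the entry $\beta_i$. Set all other off-diagonal entries equal to zero. By Fact 4, the pair is admissible and $\rho(A\circ B)$ is at least the term of (2.11) belonging to $S$.

The NP-complete problem SUBSET PRODUCT [13, Problem SP14] asks whether some subfamily of given integers $z_1,\dots,z_{n-1}\ge2$ has a given product $T\ge2$. Take
$$
\alpha_i=z_i\ (i<n),\quad\alpha_n=1/T,\quad\rho_1=\max_iz_i,\quad a_i=\rho_1-\alpha_i,\quad s_i=1/\alpha_i,\quad b_i=0,\quad\rho_2=t_i=1.
$$
Then $F=\max_{|S|\ge2}\min\{\alpha(S),\alpha(S)^{-1}\}^{1/|S|}$. Thus $F\ge1$ exactly when some $\alpha(S)$ equals $1$, that is, when the required subfamily exists. $\square$

**Example 2.1.** Let $d\ge2$, let $J$ be the all-ones matrix of order $d$, and take
$$
A=\begin{pmatrix}0&d^3J&0\\0&0&J\\J&0&0\end{pmatrix},\qquad
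B=\begin{pmatrix}0&J&0\\0&0&d^6J\\d^6J&0&0\end{pmatrix}.
$$
By Fact 4, $\rho(A)=d^2$, $\rho(B)=d^5$ and $\rho(A\circ B)=d^6$. The radii are $d^{3-\theta+5\varphi}$ in the first block row and $d^{6+2\theta-\varphi}$ in the other two. The bounds compare as follows.

| Bound | Value |
|---|---|
| (2.3) | $d^8$ |
| $\mathcal G$ or $\mathcal B$ with radii $\alpha_it_i$ or $\beta_is_i$ | $d^8$ |
| (2.1), (2.2) | $d^7$ |
| $\mathcal G$ or $\mathcal B$ with radii $(\alpha_i\beta_is_it_i)^{1/2}$ | $d^{13/2}$ |
| $\Omega=\Lambda$, attained at $(\theta,\varphi)=(\frac13,\frac23)$ | $d^6$ |

The new bound is exact, while the best of the others is too large by the factor $\sqrt d$. By continuity, arbitrarily large ratios persist when the zero entries are replaced by small positive numbers. Every pair of indices is then a circuit, so circuit versions with the earlier radii do not close the gap.

## 3. Inequalities for the Fan product of two $M$-matrices

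For $A,B\in\mathcal M_n$, now put
$$
c_i=a_{ii}b_{ii},\quad\alpha_i=a_{ii}-\tau(A),\quad\beta_i=b_{ii}-\tau(B),\quad s_i=\max_{j\ne i}|a_{ij}|,\quad t_i=\max_{j\ne i}|b_{ij}|.
$$
The inequality $\tau(A\star B)\ge\tau(A)\tau(B)$ [15] was refined with the radii $\alpha_i\beta_i$ in [9, 21] and with row maxima in [5, 6]. In [14, Theorem 3.1] it is shown that
$$
\tau(A\star B)\ge\min_{i\ne j}\tfrac12\Big\{c_i+c_j-\big[(c_i-c_j)^2+4t_is_j\alpha_i\beta_j\big]^{1/2}\Big\}.\tag{3.1}
$$

Define $R_i(\theta,\varphi)$, $y_\gamma(\theta)$ and the profile as in Section 2, with $\tau$ replacing $\rho$ in the profile. Let $\Gamma^*$ be the negative of the expression $\Gamma$ formed with $-c$ in place of $c$.

**Theorem 3.1.** *If $A,B\in\mathcal M_n$, then $\tau(A\star B)\ge\Gamma^*\ge\Omega^*\ge\Lambda^*$, where*
$$
\begin{aligned}
\Omega^*&=\max_{(\theta,\varphi)\in\Delta}\min_{i\ne j}\tfrac12\Big\{c_i+c_j-\big[(c_i-c_j)^2+4R_i(\theta,\varphi)R_j(\theta,\varphi)\big]^{1/2}\Big\},\\
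\Lambda^*&=\max_{(\theta,\varphi)\in\Delta}\min_i\{c_i-R_i(\theta,\varphi)\}.
\end{aligned}
$$
*Moreover, there is $K=K(A,B)$ such that, for every $n'\ge n$, some $A',B'\in\mathcal M_{n'}$ with the same profile satisfy $\tau(A'\star B')\le\Lambda^*+K/n'$. Thus $\Lambda^*$ is the best order-independent lower bound.*

**Proof.** Let $X_1=D_A-A$ and $X_2=D_B-B$. Then $X_1-\operatorname{diag}\alpha=\tau(A)I-A$, and likewise for $B$, so (2.4) holds with equality. Also
$$
-(A\star B)=\operatorname{diag}(-c)+X_1\circ X_2.
$$
Lemmas 2.2 and 2.3 allow a diagonal of either sign, so the proof of Theorem 2.1 gives the three inequalities.

For optimality, use Lemma 2.3 and put $A'=\tau(A)I+\operatorname{diag}\boldsymbol\alpha_1'-X_1'$. Define $B'$ in the same way. These are $Z$-matrices with $\tau(A')=\tau(A)>0$ and $\tau(B')=\tau(B)>0$. They have the required profile, and $-(A'\star B')=C'$. $\square$

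**Remark 3.1.** The calculation in Remark 2.1 shows that $\Omega^*$ is always at least the bound in (3.1). It is also at least each of the disc and oval bounds with the earlier radii.

**Example 3.1.** Consider the pair in [14, Example 3.1]:
$$
A=\begin{pmatrix}2&-1&0\\0&1&-0.5\\-0.5&-1&2\end{pmatrix},\qquad
B=\begin{pmatrix}1&-0.25&-0.25\\-0.5&1&-0.25\\-0.25&-0.5&1\end{pmatrix}.
$$
Here $\tau(A)\approx0.5402$, and (3.1) gives $0.8002$. The circuits of $A\star B$ are $(2,3)$ and $(1,2,3)$. For $\theta=1$ they lead to the equations $(1-x)(2-x)\approx0.0839$ and $(1-x)(2-x)^2\approx0.0153$. Hence $\Gamma^*\ge0.922$. The true value is $\tau(A\star B)\approx0.9377$.

## 4. A sharp bound for the Hadamard product of an $M$-matrix and an inverse $M$-matrix

Let $A,B\in\mathcal M_n$ and $B^{-1}=(\beta_{ij})$. Fiedler and Markham [10] proved that $\tau(A\circ A^{-1})\ge1/n$. For this case $B=A$ the best constant is now known to be $2/n$; see [4] for the history. For two different matrices, Huang [16] showed that
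$$
\tau(A\circ B^{-1})\ge\frac{1-\rho(J_A)\rho(J_B)}{1+\rho(J_B)^2}\min_i\frac{a_{ii}}{b_{ii}}.\tag{4.1}
$$
Bounds that also involve the $\beta_{ii}$ are listed in [14, Section 4]. Theorem 4.1 of that paper fails as printed: for $A=\begin{pmatrix}2&-1\\-1&2\end{pmatrix}$ and $B=A/9$, it gives the lower bound $10$, whereas $\tau(A\circ B^{-1})=9$.

We determine the exact optimum in terms of the order, the two diagonals and upper bounds on the Jacobi spectral radii. The next lemma uses Willoughby's path product inequality [23], whose short proof is included.

**Lemma 4.1.** *Let $\gamma$ be a circuit of $B^{-1}$ of length $k$, and define $f>0$ by $f^k=B^{-1}(\gamma)/\prod_{i\in\gamma}\beta_{ii}$. Then $f\le\rho(J_B)$, and $b_{ii}\beta_{ii}\ge1/(1-f^k)$ for every $i\in\gamma$.*

**Proof.** Take $b'\in(\rho(J_B),1)$ and $v=(b'I-J_B)^{-1}\mathbf 1>0$, so that $J_Bv\le b'v$. For $i\ne j$, the identity $BB^{-1}=I$ gives
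$$
\beta_{ij}=\sum_lJ_B(i,l)\beta_{lj}\le b'v_i\max_l\frac{\beta_{lj}}{v_l}.
$$
Since $b'<1$, the maximum is attained at $l=j$. Hence $\beta_{ij}\le b'(v_i/v_j)\beta_{jj}$. Multiplying around $\gamma$ and letting $b'\downarrow\rho(J_B)$ gives $f\le\rho(J_B)$.

For $i\ne j$, put $z=B^{-1}(\beta_{jj}e_i-\beta_{ji}e_j)$, where $e_i,e_j$ are unit coordinate vectors. Then $z_j=0$, and $(Bz)_l\ge0$ for $l\ne j$. Since $B[N\setminus\{j\}]$ has a nonnegative inverse, $z\ge0$. This means
$$
\beta_{lj}\beta_{ji}\le\beta_{jj}\beta_{li}\qquad(l\in N).\tag{4.2}
$$
Moreover, $\beta_{jj}=(Bz)_i\le b_{ii}z_i=b_{ii}(\beta_{ii}\beta_{jj}-\beta_{ij}\beta_{ji})$.

Now let $j$ follow $i$ on $\gamma$. Repeated use of (4.2) along the path from $j$ back to $i$ gives $f^k\le\beta_{ij}\beta_{ji}/(\beta_{ii}\beta_{jj})$. Combining this with the preceding inequality yields $1\le b_{ii}\beta_{ii}(1-f^k)$. $\square$

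Put $d_i=a_{ii}/b_{ii}$, and number the indices so that $d_1\le\dots\le d_n$. For $2\le k\le n$ and $0\le y<1$, let $x_k(y)$ be the unique root in $(0,d_1]$ of $\prod_{i=1}^k(1-x/d_i)=y^k$.

**Theorem 4.1.** *Let $A,B\in\mathcal M_n$, with $\rho(J_A)\le a<1$ and $\rho(J_B)\le b<1$. Then*
$$
\tau(A\circ B^{-1})\ \ge\ \mu:=\min_{2\le k\le n}\ \min_{0\le f\le b}\frac{x_k(af)}{1-f^k}\ \ge\ d_1\min_{0\le f\le b}\frac{1-af}{1-f^n}\ >\ \frac{d_1}{n}.\tag{4.3}
$$
*For every $n$, all prescribed positive diagonals and all $a,b\in[0,1)$, some pair satisfying these conditions has $\tau(A\circ B^{-1})=\mu$.*

**Proof.** Write $\tau=\tau(A\circ B^{-1})$. Taking $f=0$ shows that $\mu\le d_1$. Also $1=(BB^{-1})_{ii}\le b_{ii}\beta_{ii}$. So if $\tau=\min_ia_{ii}\beta_{ii}$, then $\tau\ge d_1\ge\mu$. Assume from now on that $\tau<\min_ia_{ii}\beta_{ii}$.

Apply Lemma 2.2(b) to $C=-(A\circ B^{-1})$, with $w=(1,1)$ and $\theta=(1,0)$. Take $X_1=D_A-A$ and $\boldsymbol\alpha_1=(a\,a_{ii})$. Take $X_2$ to be the off-diagonal part of $B^{-1}$, and $\boldsymbol\alpha_2$ its vector of row sums. Condition (2.4) for $X_2$ follows from Fact 3. For each $a'>a$ there is $u>0$ with $J_Au\le a'u$, so Fact 3 and continuity give (2.4) for $X_1$ as well.

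We obtain a circuit $\gamma$, of length $k$, such that
$$
\prod_{i\in\gamma}\Big(1-\frac{\tau}{a_{ii}\beta_{ii}}\Big)\le(af)^k,\tag{4.4}
$$
where $f\le b$ is the number in Lemma 4.1. In particular, $\tau>0$. Put $x=(1-f^k)\tau$. If $x\ge d_1$, then $x\ge x_k(af)$. If $x<d_1$, Lemma 4.1 and (4.4) give
$$
\prod_{i=1}^k\Big(1-\frac x{d_i}\Big)\le\prod_{i\in\gamma}\Big(1-\frac x{d_i}\Big)\le(af)^k,
$$
and again $x\ge x_k(af)$. This proves $\tau\ge\mu$. The other inequalities in (4.3) follow from $x_k(y)\ge d_1(1-y)$ and $(1-f)/(1-f^n)>1/n$.

To attain $\mu$, take a minimizing pair $(k,f)$. Let $P$ be the cyclic permutation matrix of order $k$, padded with zeros to order $n$. Put
$$
A=D_A(I-aP),\qquad B=D_B(I-fP).
$$
Then $J_A=aP$ and $J_B=fP$. On the first $k$ indices, $(I-fP)^{-1}=(1-f^k)^{-1}\sum_{j=0}^{k-1}f^jP^j$. Hence the leading block of $A\circ B^{-1}$ is that of
$$
(1-f^k)^{-1}D_A(I-afP)D_B^{-1}.
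$$
Its minimum eigenvalue is $x_k(af)/(1-f^k)=\mu$. The remaining block is $\operatorname{diag}(d_{k+1},\dots,d_n)$, whose entries are at least $\mu$. $\square$

**Remark 4.1.** Since $\mu\ge(1-ab)d_1$, Theorem 4.1 improves (4.1). It also shows that all $A,B\in\mathcal M_n$ satisfy
$$
\tau(A\circ B^{-1})>\frac1n\min_i\frac{a_{ii}}{b_{ii}}.
$$
The constant $1/n$ is best possible: take $A=I-aP$ and $B=I-fP$ with $k=n$, and let first $a\to1$ and then $f\to1$. This is a two-parameter form of the cyclic example discussed in [4]. The oval bound of Chen, quoted in [14, (4.4)], also follows from our (4.4) by using $f\le\rho(J_B)$ and keeping the two smallest factors.

## 5. Inequalities for the Hadamard product and the Fan product of several matrices

Hölder's inequality gives bounds in terms of the spectra of Hadamard powers; see [17, 20] and, for the Fan product, [14, Theorem 5.1]. Our lemmas give the optimal order-independent use of this information together with the row maxima.

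Fix real numbers $p_1,\dots,p_m>0$ with $\sum_k1/p_k\ge1$. For given matrices $A_1,\dots,A_m$, put
$$
w_k=1/p_k,\qquad c_i=\prod_kA_k(i,i),\qquad s_{ki}=\max_{j\ne i}|A_k(i,j)|^{p_k}.
$$
For a $Z$-matrix $A$ with positive diagonal, let $A^{[p]}$ have diagonal entries $a_{ii}^p$ and off-diagonal entries $-|a_{ij}|^p$. The radii below are those of (2.5).

**Theorem 5.1.** *(a) Let all $A_k\ge0$, and put $\lambda_k=\rho(A_k^{(p_k)})$ and $\alpha_{ki}=\lambda_k-A_k(i,i)^{p_k}$. Then*
$$
\rho(A_1\circ\cdots\circ A_m)\le\min_{\theta\in\Theta}\mathcal B(c,R(\theta))\le\min_{\theta\in\Theta}\max_i\{c_i+R_i(\theta)\}.
$$

*(b) Let the $A_k$ be $Z$-matrices with positive diagonals such that $A_k^{[p_k]}\in\mathcal M_n$. Put $\lambda_k=\tau(A_k^{[p_k]})$ and $\alpha_{ki}=A_k(i,i)^{p_k}-\lambda_k$. Then*
$$
\tau(A_1\star\cdots\star A_m)\ge-\min_{\theta\in\Theta}\mathcal B(-c,R(\theta))\ge\max_{\theta\in\Theta}\min_i\{c_i-R_i(\theta)\}.
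$$

*The last expression is the exact supremum in (a) and the exact infimum in (b). These are taken over tuples of all orders that satisfy the respective hypotheses and have the same numbers $\lambda_k$ and the same set of row data $\{(A_k(i,i),s_{ki})_{k=1}^m:i\in N\}$.*

**Proof.** Let $X_k(i,j)=|A_k(i,j)|^{p_k}$ for $i\ne j$, with zero diagonal. In both cases (2.4) holds with equality. Lemma 2.2(c) gives the inequalities, using the diagonal $c$ in (a) and $-c$ in (b).

For optimality, apply Lemma 2.3. Give $A_k'$ the diagonal entries $A_k(f(\nu),f(\nu))$. Give it the off-diagonal entries $X_k'(\nu,j)^{1/p_k}$ in (a), and their negatives in (b). The resulting tuples satisfy the same hypotheses and have the same $\lambda_k$ and the same row data. Their product is $C'$ in (a) and $-C'$ in (b). Let $n'\to\infty$. $\square$

**Remark 5.1.** If $A_k\in\mathcal M_n$ and $p_k$ is a positive integer, then $A_k^{[p_k]}$ is a Fan power of $A_k$ and belongs to $\mathcal M_n$. The single choice $\theta=(1/p_1,\dots,1/p_m)$ in part (b) then yields [14, Theorem 5.1].
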